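\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Coupling Thresholds for Stabilizing Robustly Detectable Systems by MHE}
\author{Claude}
\date{Autonomous unpublished manuscript}
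\maketitle

\begin{abstract}
Guo and Streif introduced robust detectability, a dissipation inequality based on integral quadratic constraints, as a condition under which moving horizon estimation (MHE) and a given state feedback stabilize an uncertain nonlinear system. We ask whether it guarantees that any stabilizing estimator exists. It does not: a robustly detectable second-order Lur'e system cannot be robustly stabilized by any deterministic causal controller. We then determine what is missing, for memoryless uncertainties with a common gain bound and deterministic estimators using past outputs. Let $\rho$ be the rate of the inequality and $\eta$ the gain with which the estimate enters it. In the worst case over systems with $n$ states, the optimal closed-loop rate is exactly $(\rho^2+\frac{n}{2(n+1)}\eta)^{1/2}$. It is approached by an MHE that returns the center of a set of low-cost states. For estimators that return the end point of a model trajectory, as conventional MHE does, the worst case over all dimensions is exactly $(\rho^2+\eta)^{1/2}$. For linear systems certified by a linear matrix inequality, a convex quadratic program achieves every rate above $(\rho^2+\eta/4)^{1/2}$.
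\end{abstract}

\section{Introduction}

A common way to obtain an output feedback controller is to design a state feedback first and to supply it with estimates afterwards. For nonlinear systems, moving horizon estimation (MHE) suits this approach, since it is robustly stable under incremental detectability \cite{knuefer,schiller}. Closed loops containing MHE are analyzed by small-gain arguments in \cite{yang} for linear systems and in \cite{unified} for nonlinear predictive control. With a known model and exogenous disturbances, the sufficient conditions of \cite{unified} can always be met by tuning. An uncertainty driven by the state changes the situation: estimation errors excite the state, the state excites the uncertainty, and the uncertainty creates new estimation errors. For linear plants, this loop is treated in \cite{schwenkel} with integral quadratic constraints (IQCs) \cite{megretski}.

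For nonlinear plants, Guo and Streif \cite{guo} proposed a single IQC-based inequality, called robust detectability, that covers both the feedback and the estimation error. Their Theorem~5.2 states that it makes a particular MHE input-to-state stabilizing for long horizons. There are reasons to ask whether it is enough for \emph{any} estimator. Linear $H_\infty$ output feedback needs a coupling condition in addition to control and estimation conditions \cite{dgkf}, and discrete-time feedback can tolerate only a limited amount of non-parametric uncertainty \cite{xie,zhang}. Small-gain reasoning \cite{jiang} suggests a sufficient condition, but does not tell whether another estimator could do with less. We are not aware of a result that determines the best closed-loop rate guaranteed by such an inequality.

\emph{Contributions and outline:}
Section~\ref{sec:setup} fixes the setting: memoryless uncertainties with a common gain bound, and deterministic estimators using past outputs. In Section~\ref{sec:detect} we show that robust detectability does not imply stabilizability, so that \cite[Theorem~5.2]{guo} does not hold as stated. We also attach a coupling gain $\eta$ to the inequality, next to its rate $\rho$. With
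\begin{equation}\label{eq:jung}
\gamma_n:=\frac{n}{2(n+1)}\in[\tfrac14,\tfrac12),
\end{equation}
Section~\ref{sec:mhe} gives, for systems with $n$ states, a finite-horizon MHE for every rate $\lambda$ with $\lambda^2>\rho^2+\gamma_n\eta$. It tolerates between two and four times the coupling allowed by the direct small-gain condition $\rho^2+\eta<1$. Section~\ref{sec:sharp} proves two converses. The constant $\gamma_n$ cannot be lowered, for any $n$, $\rho$ and $\eta$. For conventional MHE, whatever its cost, constraints and horizon, no constant below $1$ is valid in all dimensions. Section~\ref{sec:example} treats a linear example, and Section~\ref{sec:conclusion} concludes.

Our estimator combines known ideas. Central estimates, and their advantage over feasible ones in static problems, come from set-membership estimation \cite{milanese}. The number $\gamma_n$ is the square of Jung's constant \cite{jung}. The unknown size of the disturbance is handled by a rule in the spirit of hysteresis switching \cite{morse} and zooming quantizers \cite{liberzon}.

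\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_P^2=x^\top Px$ for $P\succeq0$. Vertical and diagonal stacking are written $\col$ and $\diag$. A superscript $+$ marks a successor. A map $\Phi$ is homogeneous of degree $i$ if $\Phi(t\zeta)=t^i\Phi(\zeta)$ for all $t\ge0$. Numbered items of \cite{guo} refer to its extended arXiv version.

\section{Problem Setup}\label{sec:setup}

Following \cite{guo}, consider
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=f(x_k,w_k,d_k,u_k), & v_k&=g(x_k,w_k),\\
y_k&=h(x_k,w_k,d_k,u_k), & d_k&=\Delta(v_k),\\
u_k&=\kappa(\hat x_k),
\end{aligned}
\end{equation}
with state $x_k\in\X\subseteq\R^n$, estimate $\hat x_k\in\X$, disturbance $w_k\in\W$ and output $y_k\in\Y$. The maps $f,h,g,\kappa$ are known and Lipschitz, with $g(0,0)=0$ and $f(0,0,0,\kappa(0))=0$. The set $\X$ is closed and convex, and $\X$ and $\W$ contain the origin. Only trajectories that respect the constraints are considered. The map $\Delta$ is an unknown element of a known set $\Dc$. We assume throughout that, for some $L$,
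\begin{equation}\label{eq:gain}
\|\Delta(v)\|\le L\|v\|\quad\text{for all $v$ and all }\Delta\in\Dc .
\end{equation}

An \emph{estimator} is any sequence of maps
\[
(\hat x_0,y_0,\dots,y_{k-1})\mapsto\hat x_k\in\X,\qquad k\ge1 .
\]
It may be discontinuous, have unbounded memory and learn $\Delta$ from the data. It is an \emph{end-point estimator} if each $\hat x_k$, $k\ge1$, lies in the range of $f$. This includes every MHE that returns the last state of a model trajectory, such as those in \cite{schiller,guo}.

An estimator \emph{achieves the rate} $\lambda>0$ if there is $C$ such that
\begin{multline}\label{eq:rate}
\|x_k\|^2+\|\hat x_k\|^2\le C\lambda^{2k}\bigl(\|x_0\|^2+\|\hat x_0\|^2\bigr)\\
+C\sum_{j=0}^{k-1}\lambda^{2(k-1-j)}\|w_j\|^2
\end{multline}
for all $k$, all $\Delta\in\Dc$ and all trajectories. For $\lambda<1$, the loop is then input-to-state stable (ISS) in the sense of \cite{guo}. Our aim is to find the rates that robust detectability guarantees.

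\section{Robust Detectability and Its Coupling Gain}\label{sec:detect}

Let $\rho\in(0,1)$ and append to \eqref{eq:sys} the filter
\[
\psi^+=A_\Psi\psi+B_\Psi\col(v,d),\quad z=C_\Psi\psi+D_\Psi\col(v,d).
\]
Put $\theta=\col(x,\psi)$. A \emph{step} is a tuple $(\theta,w,d,\hat x)$ with $x,\hat x,x^+\in\X$, $w\in\W$ and $y\in\Y$, where $d$ is a free variable. It is a \emph{true step} if it occurs along a trajectory of \eqref{eq:sys} with $\psi_0=0$, some $\Delta\in\Dc$ and some sequence of estimates. For symmetric $M$ and $Z$, let
\[
\iota:=z^\top Mz-\psi^\top Z\psi+\rho^{-2}(\psi^+)^\top Z\psi^+ .
\]
The point-wise $\rho$-IQC of \cite{guo} gives $\iota\ge0$ on true steps.

\begin{definition}\label{def:rd}
System \eqref{eq:sys} is \emph{robustly detectable with rate $\rho$} if there are a filter and $M,Z$ with $\iota\ge0$ on true steps, matrices $\hat M,Q,Q_0,R,R_0\succeq0$, and
\[
V(\theta,\tilde\theta)=\|\col(\theta-\tilde\theta,\theta)\|_{\bar P}^2,\qquad \bar P\succ0,
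\]
such that
\begin{equation}\label{eq:rd}
\begin{aligned}
V(\theta^+,\tilde\theta^+)\le{}&\rho^2V(\theta,\tilde\theta)+\|w\|_{Q_0}^2+\|w-\tilde w\|_Q^2\\
&+\|\hat x-\tilde x\|_{R_0}^2+\|y-\tilde y\|_R^2\\
&+\|\tilde z\|_{\hat M}^2-\|z\|_{\hat M}^2-\iota
\end{aligned}
\end{equation}
for every true step $(\theta,w,d,\hat x)$ and every step $(\tilde\theta,\tilde w,\tilde d,\hat x)$. We call these data a \emph{certificate}. It is \emph{unconditional} if \eqref{eq:rd} holds for all pairs of steps with the same $\hat x$.
\end{definition}

With $P=\bar P+\diag(0,\rho^{-2}Z)$, this is the inequality of \cite[Definition~3.3]{guo}. We require it for all $\Delta\in\Dc$ and read it step by step, as the stability proof in \cite{guo} does. The linear matrix inequality (LMI) of \cite[Proposition~4.2]{guo} produces unconditional certificates. For linear systems without constraints, it is equivalent to the unconditional inequality.

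\begin{definition}
A certificate has \emph{coupling gain} $\eta>0$ if
\begin{equation}\label{eq:eta}
\diag(R_0,0)\preceq\eta\bar P,
\end{equation}
that is, if $\|x-\tilde x\|_{R_0}^2\le\eta V(\theta,\tilde\theta)$ for all $\theta,\tilde\theta$.
\end{definition}

Every certificate has a finite coupling gain. For fixed $\rho$ and $\eta$, condition \eqref{eq:eta} is one more LMI. The next result shows that some bound on $\eta$ is needed. In all our examples there are no disturbances or constraints, $z=\col(v,d)$ and $\theta=x$.

\begin{proposition}\label{prop:counter}
Let $\Dc$ consist of the maps $\Delta:\R\to\R$ with $\Delta(0)=0$ and Lipschitz constant at most $8$, and let
\begin{equation}\label{eq:counter}
x_1^+=d,\quad x_2^+=x_1-u,\quad y=v=x_2,\quad\kappa(\hat x)=\hat x_1 .
\end{equation}
The state feedback is deadbeat, and there is an unconditional certificate for every $\rho\in(0,1)$. Yet for every control law $u_k=u_k(y_0,\dots,y_k)$ there is $\Delta\in\Dc$ such that the trajectory from $x_0=\col(0,1)$ is unbounded.
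\end{proposition}

\begin{proof}
With $u=x_1$, the state vanishes after two steps. Take $c=128/\rho^2$, $R=128$, $R_0=\diag(c,0)$, $M=\diag(64,-1)$, $\hat M=\diag(0,\frac12)$ and
\[
V=\tfrac12(x_1^2+\tilde x_1^2)+c\tilde x_2^2+\tfrac{\rho^2}{4}(x_2-\tilde x_2)^2 .
\]
This form is positive definite. The right side of \eqref{eq:rd} minus the left side equals
\begin{multline*}
\rho^2V-\tfrac{\rho^2}{4}(x_1-\tilde x_1)^2+128(x_2-\tilde x_2)^2-64x_2^2\\
\ge128\tilde x_2^2+128(x_2-\tilde x_2)^2-64x_2^2\ge0 .
\end{multline*}

We build $\Delta$ along the trajectory, by the method of Xie and Guo \cite{xie}. We have $y_0=1$, $y_1=-u_0$ and $y_{k+2}=\Delta(y_k)-u_{k+1}$. Let $m_k=\max_{j\le k}|y_j|$ and $m_{-1}=0$. Suppose that $\Delta$ is defined on $[-m_{k-1},m_{k-1}]$. This determines $y_0,\dots,y_{k+1}$ and $u_{k+1}$. If $m_k>m_{k-1}$, extend $\Delta$ continuously to $[-m_k,m_k]$ with constant slope $8$ or $-8$. The two resulting values of $y_{k+2}$ differ by $16(m_k-m_{k-1})$. Choosing the one of larger modulus ensures
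\[
m_{k+2}\ge8(m_k-m_{k-1})\quad\text{for all }k\ge0 .
\]
If $m_k\ge2m_{k-1}$, then $m_{k+2}\ge4m_k$, so $m_j\ge2m_{j-1}$ for $j=k+1$ or $j=k+2$. Starting from $k=0$, we obtain infinitely many doublings. Thus $m_k\to\infty$, and $\Delta$ is defined on $\R$ and lies in $\Dc$.
\end{proof}

\begin{remark}
The MHE of \cite{guo} uses only the model and the certificate, which are the same for all $\Delta\in\Dc$. To match its format, add a filter state with $\psi^+=0$, as in \cite[Lemma~4.6]{guo}, and add $\psi^2+(\psi-\tilde\psi)^2$ to $V$. Its feasible set is then closed and nonempty and its cost is coercive, so the scheme is well defined once ties are broken. By Proposition~\ref{prop:counter}, it fails for every horizon and tuning, contrary to \cite[Theorem~5.2]{guo}. The gap lies in the optimality step after \cite[(35)]{guo}. That step compares the minimizer with the true trajectory, which need not satisfy the constraint \cite[(30)]{guo}.
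\end{remark}

\section{Stabilization by Centered MHE}\label{sec:mhe}

Fix a certificate with rate $\rho$, coupling gain $\eta$ and $\rank R_0\le r$, where $1\le r\le n$. Multiplying \eqref{eq:rd} by a positive number changes none of these, so we assume $\bar P\succeq I$. Put $W=2Q_0+4Q+I$, and choose $\sigma\ge1$ with
\[
V(\theta,\tilde\theta)\le\tfrac\sigma2\bigl(\|\theta\|^2+\|\tilde\theta\|^2\bigr).
\]
By \eqref{eq:gain}, there is $c_z>0$ such that true steps satisfy
\begin{equation}\label{eq:cz}
\|z\|_{\hat M}^2\le c_z\bigl(\|\theta\|^2+\|w\|_W^2\bigr).
\end{equation}

Let $N\ge1$ be the horizon and $N_k=\min(k,N)$. A \emph{window trajectory} $b$ at time $k$ is a sequence of consecutive steps $(\theta_j^b,w_j^b,d_j^b,\hat x_j)$, $k-N_k\le j<k$, that uses the past estimates and reproduces the measured outputs. It is a \emph{candidate} if all its steps are true steps. For an unconditional certificate, this requirement may be replaced by the explicit constraints $\iota_j^b\ge0$. In both cases, the actual trajectory is a candidate.

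With sums over $k-N_k\le j<k$, define
\begin{align*}
A_k(b)&=\sigma\rho^{2N_k}\|\theta_{k-N_k}^b\|^2+\textstyle\sum_j\rho^{2(k-1-j)}\|w_j^b\|_W^2,\\
S_k(b)&=\textstyle\sum_j\rho^{2(k-1-j)}\|\hat x_j-x_j^b\|_{R_0}^2,\\
E_k(b)&=\textstyle\sum_j\rho^{2(k-1-j)}\|z_j^b\|_{\hat M}^2,\\
G_k(b)&=\textstyle\sum_j\rho^{2(k-1-j)}\iota_j^b,
\end{align*}
and $B_k=A_k+S_k$. Candidates have $G_k\ge0$.

\begin{lemma}\label{lem:window}
Let $a,b$ be window trajectories at time $k$. If $a$ is a candidate, or the certificate is unconditional, then
\begin{multline}\label{eq:window}
V(\theta_k^a,\theta_k^b)\le\tfrac12A_k(a)+\tfrac12A_k(b)+S_k(b)\\
+E_k(b)-E_k(a)-G_k(a).
\end{multline}
If both are candidates, or the certificate is unconditional, then
\begin{multline}\label{eq:sym}
V(\theta_k^a,\theta_k^b)+V(\theta_k^b,\theta_k^a)\\
\le(B_k-G_k)(a)+(B_k-G_k)(b).
\end{multline}
In particular, candidates satisfy
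\begin{equation}\label{eq:diam}
\begin{aligned}
\|\theta_k^a\|^2&\le B_k(a),\\
\|x_k^a-x_k^b\|_{R_0}^2&\le\tfrac\eta2\bigl(B_k(a)+B_k(b)\bigr).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Iterate \eqref{eq:rd} over the window. The output terms vanish, and the disturbance terms of each step are at most $\frac12(\|w\|_W^2+\|\tilde w\|_W^2)$. This gives \eqref{eq:window}. Adding the same inequality with $a$ and $b$ exchanged cancels $E_k$ and gives \eqref{eq:sym}. The first line of \eqref{eq:diam} is the case $a=b$, and the second follows from \eqref{eq:eta}.
\end{proof}

\subsection{The Centered Scheme}

By \eqref{eq:diam}, the end points of low-cost candidates form a set of small diameter. Jung's theorem \cite{jung} states that a nonempty set of finite diameter $D$ in $\R^r$ lies in a closed ball of radius $\sqrt{\gamma_r}D$. The center can be taken in the closed convex hull of the set, since projecting it there increases no distance to the set. To use this, we need a cost level that eventually exceeds the unknown cost of the actual trajectory without overshooting repeatedly.

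Let $\gamma\in\{\gamma_r,1\}$ and $\lambda^2>\rho^2+\gamma\eta$. Choose $\tau$, $\eps\in(0,1]$, $N$ and $H$, in this order, such that
\begin{equation}\label{eq:param}
\begin{aligned}
\tau&=\tfrac14\Bigl(1-\frac{\rho^2+\gamma\eta}{\lambda^2}\Bigr), &
\eps c_z&\le\min(1,\tau\lambda^2),\\
\delta&:=\sigma(\rho/\lambda)^{2N}\le\frac{\tau\eps}2, &
H&=\frac1\tau\Bigl(1+\frac{2\|R_0\|}{\eps\lambda^2}\Bigr).
\end{aligned}
\end{equation}
The cost is $J_k=B_k+\eps E_k$, and $J_k^\star$ is its infimum over the candidates. The level starts at $s_0=\|\hat x_0\|^2$ and follows
\begin{equation}\label{eq:level}
s_k=\begin{cases}\lambda^2s_{k-1}&\text{if }J_k^\star<\lambda^2s_{k-1},\\
2HJ_k^\star&\text{otherwise (a \emph{reset}).}\end{cases}
\end{equation}
If $s_k=0$, set $\hat x_k=0$. Otherwise the set
\[
\Xc_k=\{x_k^b: b\text{ is a candidate},\ J_k(b)\le s_k\}
\]
is nonempty, and it is bounded by \eqref{eq:diam}. We use one of two rules.
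\begin{itemize}
\item \emph{Centered rule} ($\gamma=\gamma_r$): $\hat x_k$ minimizes $\sup_{x\in\Xc_k}\|\hat x_k-x\|_{R_0}$ over the closed convex hull of $\Xc_k$.
\item \emph{End-point rule} ($\gamma=1$): $\hat x_k$ is any element of $\Xc_k$.
\end{itemize}
The second rule gives an end-point estimator. Both store only the last $N$ estimates and outputs, and the scalar $s_k$.

\begin{theorem}\label{thm:upper}
Let \eqref{eq:sys} be robustly detectable with rate $\rho$, coupling gain $\eta$ and $\rank R_0\le r$. With the parameters \eqref{eq:param}, the centered rule achieves any given rate $\lambda$ with $\lambda^2>\rho^2+\gamma_r\eta$. The end-point rule achieves any given rate $\lambda$ with $\lambda^2>\rho^2+\eta$.
\end{theorem}

\begin{proof}
By \eqref{eq:diam}, all $x,x'\in\Xc_k$ satisfy $\|x\|^2\le s_k$ and $\|x-x'\|_{R_0}^2\le\eta s_k$. Write $R_0=U^\top U$ with $U\in\R^{r\times n}$. For the centered rule, apply Jung's theorem to $U\Xc_k$. Under either rule we obtain
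\begin{equation}\label{eq:center}
\|\hat x_k\|^2\le s_k,\qquad\sup_{x\in\Xc_k}\|\hat x_k-x\|_{R_0}^2\le\gamma\eta s_k .
\end{equation}
The first bound holds for all $k\ge0$, and the second for $k\ge1$ with $s_k>0$.

Fix a closed-loop trajectory and a final time $K$. From now on, $A_k$ and $J_k$ without argument refer to this trajectory, and $\Theta_k=\|\theta_k\|^2$. A bar denotes multiplication by $\lambda^{-2k}$, as in $\bar s_k=\lambda^{-2k}s_k$. Put
\[
\omega=\sigma\|x_0\|^2+\|\hat x_0\|^2+\sum_{j<K}\lambda^{-2j-2}\|w_j\|_W^2
\]
and $\Sigma_k=\omega+\bar s_k$. The sequence $\bar s_k$ changes only at resets, where $\bar s_k\ge2H\bar s_{k-1}$. Thus $\bar s_k$ and $\Sigma_k$ are nondecreasing. Also $J_k^\star\le s_k$ for $k\ge1$.

\emph{Step 1: the level bounds the state.}
Apply \eqref{eq:window} with $a$ the actual trajectory, and take the infimum over candidates $b$. Since $\frac12A_k(b)+S_k(b)+E_k(b)\le J_k(b)/\eps$, we get
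\[
\Theta_k\le\tfrac12A_k+s_k/\eps,\qquad k\ge1 .
\]
For $k\le K$ we have $\bar A_k\le\omega+\delta\bar\Theta_{k-N}$, where the last term is absent if $k\le N$. Since $\delta\le1$ and $\bar\Theta_0\le\omega$, induction gives
\begin{equation}\label{eq:state}
\bar\Theta_k\le\omega+2\bar s_k/\eps\le2\Sigma_k/\eps,\qquad k\le K .
\end{equation}
This holds whether or not $x_k\in\Xc_k$.

\emph{Step 2: the level bounds the actual cost.}
Shifting the window yields
\begin{multline*}
J_{k+1}\le\rho^2J_k+\|\hat x_k-x_k\|_{R_0}^2+\|w_k\|_W^2\\
+\eps\|z_k\|_{\hat M}^2+\sigma\rho^{2N}\Theta_{k+1-N},
\end{multline*}
where the last term is absent if $k<N$. By \eqref{eq:cz}, \eqref{eq:diam} and \eqref{eq:param},
\[
\eps\|z_k\|_{\hat M}^2\le\tau\lambda^2J_k+\|w_k\|_W^2 .
\]
By \eqref{eq:state}, $\delta\bar\Theta_{k+1-N}\le\tau\Sigma_k\le\omega+\tau\bar s_k$. Hence, for $k<K$,
\begin{equation}\label{eq:rec}
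\bar J_{k+1}\le\phi\bar J_k+\lambda^{-2k-2}\|\hat x_k-x_k\|_{R_0}^2+3\omega+\tau\bar s_k,
\end{equation}
where $\phi=\rho^2/\lambda^2+\tau=1-3\tau-\gamma\eta/\lambda^2$. From \eqref{eq:center} and \eqref{eq:state}, $\lambda^{-2k}\|\hat x_k-x_k\|^2\le6\Sigma_k/\eps$. So \eqref{eq:rec} gives $\bar J_{k+1}\le(1-3\tau)\bar J_k+3\tau H\Sigma_k$. As $\bar J_0\le\omega$, induction shows
\begin{equation}\label{eq:crude}
\bar J_{k+1}\le H\Sigma_k,\qquad k<K .
\end{equation}
Since $J_{k+1}^\star\le J_{k+1}$, each reset up to time $K$ multiplies $\Sigma$ by at most $1+2H^2$.

\emph{Step 3: a large level that covers the actual cost is kept.}
Suppose that $1\le k<K$ and
\begin{equation}\label{eq:capture}
J_k\le s_k,\qquad\bar s_k>3\omega/\tau .
\end{equation}
Then $x_k\in\Xc_k$, so \eqref{eq:center} and \eqref{eq:rec} give
\[
\bar J_{k+1}\le(1-3\tau)\bar s_k+3\omega+\tau\bar s_k<\bar s_k .
\]
Thus there is no reset at $k+1$, and \eqref{eq:capture} holds there as well. By induction, no further reset occurs up to time $K$.

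\emph{Step 4: at most two resets matter.}
We claim that
\begin{equation}\label{eq:final}
\Sigma_K\le(1+2H^2)^2(1+3/\tau)\,\omega .
\end{equation}
This is clear if $\bar s_K\le3\omega/\tau$. Otherwise, let $k_1$ be the first time with $\bar s_{k_1}>3\omega/\tau$. Since $\bar s_0\le\omega$, we have $k_1\ge1$ and $\Sigma_{k_1-1}\le(1+3/\tau)\omega$. If a next reset occurs at a time $k_2\in(k_1,K]$, then \eqref{eq:crude} gives
\[
\bar s_{k_2}\ge2H\bar s_{k_2-1}\ge H\Sigma_{k_2-1}\ge\bar J_{k_2}.
\]
So \eqref{eq:capture} holds at $k_2$, and by Step~3 there are at most two resets in $[k_1,K]$. This proves \eqref{eq:final}.

Finally, $\|x_K\|^2+\|\hat x_K\|^2\le3\lambda^{2K}\Sigma_K/\eps$ by \eqref{eq:center} and \eqref{eq:state}. Together with \eqref{eq:final}, this is \eqref{eq:rate}.
\end{proof}

\begin{remark}
Suppose that $\X=\R^n$ and $\kappa(\hat x)=F\hat x$. Apart from the $R_0$ term, \eqref{eq:rd} depends on $\hat x$ only through $F\hat x$. Minimizing that term over $\hat x+\ker F$ replaces $R_0$ by a matrix $R_0'\preceq R_0$ of rank at most $\rank F$. For a single input, the condition $\rho^2+\eta/4<1$ is therefore sufficient in every state dimension.
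\end{remark}

\subsection{Least-Squares Schemes}

The centered rule needs global information about a possibly nonconvex set, and we do not claim that it is cheap to compute. The following schemes solve one optimization problem per sample. The first repairs \cite{guo} by penalizing $S_k$ instead of constraining it. The second uses the classical fact that, for linear systems, the minimizer of a quadratic cost is also a center \cite{bertsekas,savkin}.

\begin{proposition}\label{prop:ls}
Let $\hat x_k=x_k^b$, where the window trajectory $b$ is chosen in one of the following ways.
\begin{enumerate}
\item[(a)] It minimizes $\frac12A_k+S_k+E_k$, and the minimum is assumed to be attained. Set $\gamma=1$.
\item[(b)] The maps $f,h,g,\kappa$ are linear, there are no constraints, the certificate is unconditional, and $b$ minimizes $B_k-G_k$. Set $\gamma=\frac14$.
\end{enumerate}
The problem in (b) is a solvable convex quadratic program. In both cases, the rate $\lambda$ is achieved if
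\begin{equation}\label{eq:horizon}
\rho^2+\gamma\eta\le\lambda^2\bigl(1-\sigma(\rho/\lambda)^{2N}\bigr).
\end{equation}
In particular, the loop is ISS if $\rho^2+\gamma\eta+\sigma\rho^{2N}<1$.
\end{proposition}

\begin{proof}
Let $a$ be the actual trajectory. In case (a), \eqref{eq:window} and optimality give $V(\theta_k^a,\theta_k^b)\le B_k(a)$.

In case (b), the window trajectories form an affine space. On it, $B_k-G_k$ is quadratic, and it is nonnegative by \eqref{eq:sym} with equal arguments. Hence it is convex, attains its minimum, and takes the same value at $a$ and at $2b-a$. The end points of these two trajectories differ by $2(x_k-\hat x_k)$, and the right side of \eqref{eq:sym} for this pair is at most $2B_k(a)$.

Writing $B_k$ for $B_k(a)$, we obtain in both cases, for $k\ge1$,
\[
\|\hat x_k-x_k\|_{R_0}^2\le\gamma\eta B_k,\qquad\|\hat x_k-x_k\|^2\le B_k .
\]
Also $\|\theta_k\|^2\le B_k$ by \eqref{eq:diam}. Shifting the window gives
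\[
B_{k+1}\le(\rho^2+\gamma\eta)B_k+\|w_k\|_W^2+\sigma\rho^{2N}B_{k+1-N},
\]
where the last term is absent if $k<N$. By \eqref{eq:horizon},
\[
\bar B_{k+1}\le\max_{1\le j\le k}\bar B_j+\lambda^{-2k-2}\|w_k\|_W^2 .
\]
Since $B_1=\sigma\rho^2\|x_0\|^2+\|w_0\|_W^2+\|\hat x_0-x_0\|_{R_0}^2$, the bound \eqref{eq:rate} follows.
\end{proof}

An LMI certificate for a linear system is valid on the whole space, so (b) then applies with any constraints left out of the program.

\section{Sharpness of the Thresholds}\label{sec:sharp}

Jung's inequality is tight for a regular simplex. This alone gives no lower bound, because the estimates act on the plant: they can deform the set of possible states and test its elements one by one. We construct systems in which neither helps. Their sensor reports a finite list of possible states.

Fix $\rho\in(0,1)$ and $\eta>0$. The construction has parameters $\rho_0\in(0,\rho)$, $\eta_0\in(0,\eta)$, $c_1,L>0$ and a list length $\nu$. It also uses a Lipschitz map $\Pi:\R^n\to\R^n$, homogeneous of degree one, with $\|\Pi(\xi)\|\le\|\xi\|$. Let $v=x\in\R^n$ and $u=\hat x$. The uncertain input is
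\[
d=(\xi,\mu,\ell),\qquad\ell=(x^a,\xi^a,\mu^a)_{a=1}^{\nu},
\]
with $\xi,x^a,\xi^a\in\R^n$ and $\mu,\mu^a\in\R$. We call $x^a$ the \emph{states} and $\xi^a$ the \emph{successors} of the list $\ell$. Let $\Dc$ contain all maps satisfying \eqref{eq:gain}, and put
\[
\varrho(x,u)=\max\bigl(\rho_0\|x\|,\,c_1\|x-u\|\bigr).
\]
A list is \emph{legal for $u$} if, for all $a$ and $b$,
\begin{gather}
\Pi(\xi^a)=\xi^a,\qquad\|\xi^a\|\le\varrho(x^a,u),\label{eq:L1}\\
\begin{aligned}
\|\xi^a-\xi^b\|^2\le{}&\rho_0^2\|x^a-x^b\|^2+\eta_0\|x^b-u\|^2\\
&+(\mu^b)^2-(\mu^a)^2 .
\end{aligned}\label{eq:L2}
\end{gather}
Let $\Cc$ be the closed cone of all $\zeta=(x,u,d)$ such that $\ell$ is legal for $u$ and $(x,\xi,\mu)$ is one of its entries. Define
\begin{equation}\label{eq:list}
\begin{aligned}
f(\zeta)&=\Pi\bigl(\operatorname{proj}_{\varrho(x,u)}\xi\bigr),\\
h(\zeta)&=\bigl(\ell,\ \dist(\zeta,\Cc)\,\zeta/\|\zeta\|\bigr),\qquad h(0)=0,
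\end{aligned}
\end{equation}
where $\operatorname{proj}_t$ projects onto the ball of radius $t$ about the origin. On $\Cc$, we have $f(\zeta)=\xi$ and $h(\zeta)=(\ell,0)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:cert}
The maps \eqref{eq:list} are globally Lipschitz. For all parameter values, the system has an unconditional certificate with rate $\rho$ and coupling gain $\eta$.
\end{lemma}

An adversary who chooses lists can be replaced by a single time-invariant memoryless map.

\begin{lemma}\label{lem:real}
Fix an estimator and $\hat x_0=0$. Let $\ell_0,\ell_1,\dots$ be lists, and let $u_k$ be the estimate produced by the outputs $(\ell_j,0)$, $j<k$. Suppose that
\begin{enumerate}
\item[(i)] $\ell_k$ is legal for $u_k$;
\item[(ii)] every state of $\ell_{k+1}$ is a successor of $\ell_k$;
\item[(iii)] lists at different times have no state in common;
\item[(iv)] $0<\|\ell_k\|\le\frac L2\|x\|$ for every state $x$ of $\ell_k$.
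\end{enumerate}
Then some $\Delta\in\Dc$ has a closed-loop trajectory in which $x_k$ is a state of $\ell_k$ for every $k$.
\end{lemma}

\begin{proof}
By (ii) and K\H onig's lemma, there are entries $(x_k,\xi_k,\mu_k)$ of $\ell_k$ with $x_{k+1}=\xi_k$ for all $k$. Set $\Delta(x_k)=(\xi_k,\mu_k,\ell_k)$, and $\Delta=0$ elsewhere. By (iii) and (iv), this is a well-defined element of $\Dc$. By (i) and induction, the loop started at $x_0$ has the states $x_k$, the inputs $u_k$ and the outputs $(\ell_k,0)$.
\end{proof}

\subsection{Arbitrary Estimators}

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $\rho\in(0,1)$, $\eta>0$, and let $\lambda>0$ satisfy $\lambda^2<\rho^2+\gamma_n\eta$. There is a system with $n$ states and an unconditional certificate with rate $\rho$ and coupling gain $\eta$ that has the following property. For every estimator there are $\Delta\in\Dc$ and $x_0$ such that, with $\hat x_0=0$ and no disturbance,
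\begin{equation}\label{eq:blow}
\limsup_{k\to\infty}\lambda^{-k}\|x_k\|=\infty .
\end{equation}
\end{theorem}

\begin{proof}
We maintain a simplex of possible states and rebuild it every $T$ steps. Take $\nu=n+1$ and $\Pi=\mathrm{id}$. Choose $\rho_0,\eta_0$ and then $T\ge2$ such that
\begin{equation}\label{eq:T}
\lambda_0^2:=\rho_0^2+\gamma_n\eta_0>\lambda^2,\qquad\gamma_n\eta_0\lambda_0^{2T-2}>\lambda^{2T}.
\end{equation}
Put $\Lambda=4\lambda_0/\rho_0$ and $c_1^2=8(n+1)\eta_0\Lambda^{2T-2}$. Starting from $\pi_0=1$, define
\[
\pi_{k+1}=\begin{cases}\gamma_n\eta_0\pi_k,&T\mid k,\\ \lambda_0^2\pi_k,&T\nmid k,\end{cases}
\qquad t_k=\sqrt{\pi_k}\,\Lambda^{T\lceil k/T\rceil-k}.
\]
Then $t_k\ge\sqrt{\pi_k}$. If $T\nmid k$, then $4t_{k+1}=\rho_0t_k$. If $T\mid k$, then $t_k^2=\pi_k$ and $t_{k+1}^2=\gamma_n\eta_0\Lambda^{2T-2}\pi_k$.

A \emph{configuration} at time $k$ consists of weights $p^1,\dots,p^{n+1}\ge0$ with sum $\pi_k$ and points $x^a\in\R^n$ such that
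\begin{equation}\label{eq:config}
\|x^a-x^b\|^2=p^a+p^b\ \ (a\ne b),\qquad t_k\le\|x^a\|\le4t_k .
\end{equation}
Such points exist for any such weights, and they can avoid any given finite set. Indeed, the vectors $\sqrt{p^a}e_a$, with $e_a$ the standard basis of $\R^{n+1}$, have the required distances. They span an affine space of dimension at most $n$, and their diameter is at most $t_k$. Embed them isometrically in $\R^n$ and translate them so that $2t_k<\|x^1\|<3t_k$. Only finitely many of these translations are excluded.

Start with any configuration at time $0$. Given the configuration at time $k$ and the estimate $u_k$, we have
\[
\sum_a\|x^a-u_k\|^2\ge\frac1{n+1}\sum_{a<b}\|x^a-x^b\|^2=2\gamma_n\pi_k .
\]
If $T\nmid k$, choose $q^a\in[0,\|x^a-u_k\|^2]$ with sum $2\gamma_n\pi_k$. If $T\mid k$, replace all points by one that is farthest from $u_k$, replace all weights by zero, and put $q^a=2\gamma_n\pi_k/(n+1)$. In both cases, \eqref{eq:config} still holds and $q^a\le\|x^a-u_k\|^2$.

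The new weights $\rho_0^2p^a+\frac{\eta_0}2q^a$ sum to $\pi_{k+1}$. Let $\xi^a$ be the points of a configuration at time $k+1$ with these weights that avoids all earlier points. Put
\[
\mu^a=\bigl(\tfrac{\eta_0}2(\pi_k-q^a)\bigr)^{1/2},\qquad\ell_k=(x^a,\xi^a,\mu^a)_a ,
\]
where $q^a\le\pi_k$ because $2\gamma_n<1$. For $a\ne b$,
\begin{align*}
\|\xi^a-\xi^b\|^2&=\rho_0^2\|x^a-x^b\|^2+\tfrac{\eta_0}2(q^a+q^b)\\
&=\rho_0^2\|x^a-x^b\|^2+\eta_0q^b+(\mu^b)^2-(\mu^a)^2 .
\end{align*}
This gives \eqref{eq:L2}, which is trivial for $a=b$. If $T\nmid k$, then $\|\xi^a\|\le4t_{k+1}\le\rho_0\|x^a\|$. If $T\mid k$, then
\[
\|\xi^a\|^2\le16t_{k+1}^2=c_1^2q^a\le c_1^2\|x^a-u_k\|^2 .
\]
So \eqref{eq:L1} holds as well.

Conditions (i)--(iii) of Lemma~\ref{lem:real} are thus satisfied. The ratio $t_{k+1}/t_k$ takes at most two values, so $\|\ell_k\|/t_k$ has a bound that is independent of $k$ and of the estimator. Since $\|x^a\|\ge t_k$, condition (iv) holds for an $L$ fixed in advance. The resulting trajectory satisfies
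\[
\|x_{iT}\|^2\ge\pi_{iT}=\bigl(\gamma_n\eta_0\lambda_0^{2T-2}\bigr)^i ,
\]
and \eqref{eq:T} gives \eqref{eq:blow}.
\end{proof}

\subsection{End-Point Estimators}

\begin{theorem}\label{thm:end}
Let $\rho\in(0,1)$, $\eta>0$, and let $\lambda>0$ satisfy $\lambda^2<\rho^2+\eta$. For every sufficiently large $n$, there is a system with $n$ states and an unconditional certificate with rate $\rho$ and coupling gain $\eta$ such that the conclusion of Theorem~\ref{thm:lower} holds for every end-point estimator.
\end{theorem}

\begin{proof}
Choose $\rho_0,\eta_0$ and $c\in(\frac12,1)$ with $\lambda_1^2:=c(\rho_0^2+c\eta_0)>\lambda^2$. Let $n\ge3$ be so large that
\begin{equation}\label{eq:n}
c^2\eta_0\lambda_1^{2n-4}>\lambda^{2n-2}.
\end{equation}
Take unit vectors $o_1,\dots,o_n\in\R^n$ with pairwise inner products $2c-1$. Their pairwise distance is $D=2\sqrt{1-c}$. For $a\ne b$, the squared distance from $o_a$ to the ray through $o_b$ is $1-(2c-1)^2=cD^2$. Define
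\[
\Pi(\xi)=\sum_a\max\Bigl(0,\ \|\xi\|-\tfrac2D\bigl\|\xi-\|\xi\|o_a\bigr\|\Bigr)o_a .
\]
This map is Lipschitz and homogeneous of degree one. At most one summand is nonzero, so $\|\Pi(\xi)\|\le\|\xi\|$. Moreover, $\Pi$ maps into the union of the $n$ rays and fixes it pointwise. Consequently, every $u_k$ of an end-point estimator lies on one of the rays. Take $\nu=n$ and $c_1^2=(\rho_0^2+\eta_0)/(cD^2)$.

At time $k$, the possible states are $t_ko_a$, $a\in\Ic_k$, where $|\Ic_k|\ge2$. Start with $t_0=1$ and $\Ic_0=\{1,\dots,n\}$. Pick a ray containing $u_k$. Delete its index from $\Ic_k$, or any one index if it is absent, and call the remaining set $\Ic'$. Then
\begin{equation}\label{eq:far}
\|t_ko_a-u_k\|^2\ge cD^2t_k^2,\qquad a\in\Ic' .
\end{equation}
There are two cases.
\begin{itemize}
\item If $|\Ic'|\ge2$, let $\Ic_{k+1}=\Ic'$ and $\chi_k=\rho_0^2+c\eta_0$. Fill $\ell_k$ with the entries $(t_ko_a,t_{k+1}o_a,0)$, $a\in\Ic'$, repeating some of them.
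\item If $\Ic'=\{b\}$, let $\Ic_{k+1}=\{1,\dots,n\}$ and $\chi_k=c\eta_0$. Let $\ell_k$ have the entries $(t_ko_b,t_{k+1}o_a,0)$, $a=1,\dots,n$.
\end{itemize}
In both cases choose $t_{k+1}>0$, different from $t_0,\dots,t_k$, with
\[
c\chi_kt_k^2\le t_{k+1}^2\le\chi_kt_k^2 .
\]
Distinct successors have squared distance $D^2t_{k+1}^2\le\chi_kD^2t_k^2$, so \eqref{eq:far} gives \eqref{eq:L2}. It also gives \eqref{eq:L1}, by the choice of $c_1$. Conditions (ii) and (iii) of Lemma~\ref{lem:real} hold by construction, and (iv) holds for an $L$ independent of the estimator.

Each cycle of $n-1$ steps contains $n-2$ steps of the first kind and one of the second. It multiplies $t_k^2$ by at least $c^2\eta_0\lambda_1^{2n-4}$. Since $\|x_k\|=t_k$, inequality \eqref{eq:n} gives \eqref{eq:blow}.
\end{proof}

\begin{corollary}
Let $\rho\in(0,1)$ and $\eta>0$, and consider the systems that are robustly detectable with rate $\rho$ and coupling gain $\eta$.
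\begin{enumerate}
\item[(a)] If $\rho^2+\gamma_n\eta<1$, each of them with $n$ states is made ISS by the centered MHE. If $\rho^2+\gamma_n\eta>1$, one of them with $n$ states has no estimator that keeps the state bounded for all $\Delta\in\Dc$.
\item[(b)] If $\rho^2+\eta<1$, each of them is made ISS by an end-point estimator. If $\rho^2+\eta>1$, one of them has no end-point estimator that keeps the state bounded for all $\Delta\in\Dc$.
\item[(c)] If $\rho^2+\eta/2\le1<\rho^2+\eta$, one of them is made ISS by the centered MHE and by no end-point estimator.
\end{enumerate}
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper} with $\lambda<1$, and Theorems~\ref{thm:lower} and~\ref{thm:end} with $\lambda=1$. For (c), note that $\gamma_n<\frac12$.
\end{proof}

\begin{remark}
These are worst-case statements, and a particular plant may tolerate more coupling. Theorem~\ref{thm:end} relies on a map $f$ with nonconvex range. The destabilizing maps in this section have bounded gain but, unlike the one in Proposition~\ref{prop:counter}, are not claimed to be Lipschitz.
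\end{remark}

\section{Example}\label{sec:example}

The systems of Section~\ref{sec:sharp} are built for the purpose. The following linear plant shows that the constant $\gamma_1=\frac14$ is nearly reached by an ordinary one. For $\alpha>0$ and $\beta\in(0,1)$, consider
\[
x_1^+=d,\quad x_2^+=\alpha(x_1-u),\quad y=v=x,\quad\kappa(\hat x)=\hat x_1,
\]
where $\Dc$ contains all maps with $|\Delta(v)|\le\beta\|v\|$.

Let $\rho\in(\beta,1)$ and $\eta>4\alpha^2$. Take $V=\frac12(\|x\|^2+\|\tilde x\|^2)$, $\iota=\beta^2\|x\|^2-d^2$, $\|z\|_{\hat M}^2=d^2/2$ and $R_0=\diag(\eta/4,0)$. Since $V\ge\|x-\tilde x\|^2/4$, condition \eqref{eq:eta} holds. The variables $d$ and $\tilde d$ cancel in \eqref{eq:rd}. For $x=\tilde x$, the right side minus the left side is
\[
(\rho^2-\beta^2)\|x\|^2+(\eta/4-\alpha^2)(x_1-u)^2,
\]
which is positive definite in $(x,u)$. By Lemma~\ref{lem:finsler} in the Appendix, a large $R$ completes an unconditional certificate.

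The true stabilizability limit is $\beta^2(1+\alpha^2)=1$. To see this, note that
\[
\|x_{k+2}\|^2=d_{k+1}^2+\alpha^2(d_k-u_{k+1})^2 .
\]
If $\beta^2(1+\alpha^2)<1$, the estimate $\hat x_k=0$ therefore gives exponential decay. If $\beta^2(1+\alpha^2)>1$, fix $\beta_0\in(0,\beta)$ with $\beta_0^2(1+\alpha^2)>1$ and let $x_0\ne0$. For any estimator, $u_{k+1}$ is determined before $d_k$ is chosen. Choose $\Delta(x_k)=d_k$ such that $d_ku_{k+1}\le0$, $\beta_0\|x_k\|\le|d_k|\le\beta\|x_k\|$, and $x_{k+1}$ differs from all earlier states. Set $\Delta=0$ elsewhere. Then
\[
\|x_{k+2}\|^2\ge\beta_0^2\bigl(\|x_{k+1}\|^2+\alpha^2\|x_k\|^2\bigr),
\]
and the state diverges.

For $\beta^2=0.9$, these certificates give the following ranges.
\begin{center}
\begin{tabular}{ll}
\hline
Condition & Range of $\alpha^2$\\
\hline
Robust detectability alone & all values\\
$\rho^2+\eta<1$ & $\alpha^2<1/40$\\
$\rho^2+\eta/4<1$ & $\alpha^2<1/10$\\
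True limit & $\alpha^2=1/9$\\
\hline
\end{tabular}
\end{center}
In general, the example and Proposition~\ref{prop:ls}(b) bracket the threshold for LMI-certified linear systems. All of them can be stabilized if $\eta<4(1-\rho^2)$, and some cannot if $\eta>4(1-\rho^2)/\rho^2$. The ratio of these bounds tends to one as $\rho\to1$.

\section{Conclusion}\label{sec:conclusion}

Robust detectability guarantees a stabilizing estimator only together with a bound on its coupling gain. For memoryless uncertainties with a common gain bound, the sharp threshold is $\rho^2+\gamma_n\eta=1$ in dimension $n$. For end-point estimators it is $\rho^2+\eta=1$ over all dimensions. We have not decided the cases of equality, the end-point threshold in a fixed dimension, or the exact threshold for linear systems. Efficient computation of the centered estimate for nonlinear plants also remains open.

\section*{Appendix}
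\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We use the following standard variant of Finsler's lemma.

\begin{lemma}\label{lem:finsler}
Let $\Phi$ and $\Omega\ge0$ be continuous and homogeneous of degree two on a Euclidean space. If $\Phi>0$ at every nonzero point where $\Omega=0$, then $\Phi+t\Omega\ge0$ for some $t\ge0$.
\end{lemma}

\begin{proof}
The unit vectors with $\Phi\le0$ form a compact set. If it is nonempty, $\Omega$ has a positive minimum on it and $\Phi$ is bounded on it. A large $t$ therefore works on the unit sphere, and everywhere by homogeneity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Projection onto a ball is Lipschitz in the point and in the radius, so $f$ is Lipschitz. The function $\dist(\cdot,\Cc)$ is $1$-Lipschitz and bounded by the norm. Together with
\[
\bigl\|\zeta/\|\zeta\|-\zeta'/\|\zeta'\|\bigr\|\le2\|\zeta-\zeta'\|/\|\zeta'\|,
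\]
this makes the second component of $h$ $3$-Lipschitz. Both $f$ and $h$ are homogeneous of degree one.

Let $\zeta=(x,u,d)$ and $\tilde\zeta=(\tilde x,u,\tilde d)$ satisfy $h(\zeta)=h(\tilde\zeta)$, and put $e=x-\tilde x$. The two points have the same distance from $\Cc$. If it is positive, they also have the same direction, so $\zeta=\tilde\zeta$ by homogeneity of the distance. If it is zero, they select entries of the same legal list, and \eqref{eq:L2} applies. In both cases,
\[
\|x^+-\tilde x^+\|^2\le\rho_0^2\|e\|^2+\eta_0\|\tilde x-u\|^2+\tilde\mu^2-\mu^2 .
\]
Moreover, $\|x^+\|\le\varrho(x,u)$ gives
\[
\|x^+\|^2\le\rho_0^2\|x\|^2+2c_1^2\|e\|^2+2c_1^2\|\tilde x-u\|^2 .
\]
For $\eps_1,\eps_2>0$, take $R_0=\eta I$, $\|z\|_{\hat M}^2=\mu^2$ and
\[
V=\|e\|^2+\eps_1\|x\|^2,\qquad\iota=\eps_2\bigl(L^2\|x\|^2-\|d\|^2\bigr).
\]
Then \eqref{eq:eta} holds, and $\iota\ge0$ on true steps. Let $\Phi$ be the right side of \eqref{eq:rd} with $R=0$, minus the left side. Whenever $y=\tilde y$,
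\begin{align*}
\Phi\ge{}&(\rho^2-\rho_0^2-2\eps_1c_1^2)\|e\|^2\\
&+(\eta-\eta_0-2\eps_1c_1^2)\|\tilde x-u\|^2\\
&+\bigl(\eps_1(\rho^2-\rho_0^2)-\eps_2L^2\bigr)\|x\|^2+\eps_2\|d\|^2 .
\end{align*}
Choose $\eps_1$ and then $\eps_2$ so small that all four coefficients are positive. If $y=\tilde y$ and $\Phi\le0$, then $x=\tilde x=u=0$ and $d=0$. Hence $h(\tilde\zeta)=0$, so $\tilde\zeta$ lies in $\Cc$ with the zero list, and $\tilde d=0$. Lemma~\ref{lem:finsler} with $\Omega=\|y-\tilde y\|^2$ now gives $R=tI$ for which \eqref{eq:rd} holds for all pairs of steps.
\end{proof}

\end{document}
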